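# A short proof of the selection consistency of the EBIC for interactive linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear model with pairwise interactions has far more interaction features than main-effect features. He and Chen (2016) introduced an extended BIC (EBIC) that penalizes the two kinds of features separately and established its selection consistency. In this paper, we give a short proof of their theorem. One Gaussian integral bounds the probability that any given model is preferred to the true one, and the resulting bounds sum to a product over the features. Underfitted and overfitted models are treated together, and no chi-square tail expansion or law of large numbers is needed. The proof also works under a weaker identifiability condition. We show by an example that the strict inequalities on the EBIC parameters in the theorem must hold with some margin, and we use the same integral to allow margins that tend to zero.

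**Keywords** EBIC · Feature selection · Gaussian integral · High-dimensional data · Interactive model · Selection consistency

## 1 Introduction

When covariates outnumber observations, many irrelevant features fit the noise well by chance, and the Bayes information criterion (BIC) of Schwarz (1978) tends to select some of them. Bogdan et al. (2004) and Chen and Chen (2008) addressed this problem by changing the prior on the model space, which led to the modified BIC (mBIC) and the extended BIC (EBIC), respectively. Luo and Chen (2013) studied the EBIC with a diverging number of relevant features. He and Chen (2016) adapted the criterion to models with pairwise interactions. Their main result, Theorem 1 of that paper, is its selection consistency.

The proofs of Luo and Chen (2013) and He and Chen (2016) follow a common plan, as does that of Szulc (2014) for the mBIC. For models that omit a true feature, the difference of two residual sums of squares is expanded into a signal term and three noise terms. Each noise term is bounded uniformly, and the bounds are carried through the logarithm in the criterion. Models that contain all the true features require a further, sharper maximal inequality. These arguments rest on a uniform expansion of chi-square tails and on a law of large numbers for the residual variance.

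Other approaches are available for related criteria. Rossell (2022) bounded the expectations of normalized $L_0$ criteria. Rognon-Vael et al. (2025) developed that approach for penalties that vary between blocks of features, with known error variance. Zhang et al. (2026) studied a criterion based on code lengths. Their criterion involves the error variance and a sufficiently large penalty constant, and they treat three classes of competing models separately.

The work closest to ours in method is that of Rahnama Rad (2011). He compared two models of equal size, with no penalty, by applying Chernoff's method to the difference of their residual sums of squares and evaluating the Gaussian integral. Shen et al. (2013) obtained related exponential bounds for $L_0$-constrained and $L_0$-regularized least squares.

In this article, we apply Chernoff's method to a *weighted* difference of residual sums of squares, the weight being the exponentiated penalty. This removes the logarithm from the criterion exactly, so the residual variance never has to be controlled. The Gaussian integral is determined by a determinant and the minimum of a quadratic function. The determinant accounts for the penalty, with the required constant, and the minimum accounts for the omitted signal. One inequality thus replaces all the probabilistic estimates in the proof of He and Chen. We also use two standard devices: comparing two models through their union, as in Rossell (2022), and summing Kraft-type weights over models, as in Barron et al. (1999) and Zhang et al. (2026).

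Section 2 states the theorem and discusses its conditions. Section 3 deals with EBIC parameters that approach their lower bounds. The proofs are in the appendices, and Appendix A alone is a complete proof of the theorem. The sequential procedure of He and Chen is not considered here.

## 2 The EBIC for interactive models and its consistency theorem

Suppose that

$$y_i=\sum_{j=1}^p\beta_jx_{ij}+\sum_{1\le j<k\le p}\theta_{jk}x_{ij}x_{ik}+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_{ij}$ are non-random and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ fixed. Write (1) as $\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon$. The set $\mathcal S$ of features consists of $p$ main effects and $p(p-1)/2$ interactions. A model is a subset $s=s_{\rm M}\cup s_{\rm I}$ of $\mathcal S$, split into these two kinds, and $\nu(s)$ is its size. The true model $s_0$ consists of the features with non-zero coefficients, and $p_0=\nu(s_0)\ge1$.

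Let $H(s)$ be the orthogonal projection onto the span of the design columns indexed by $s$. No rank condition is imposed. If (1) has an intercept, add the column of ones to every such span; the proofs are unchanged. Put

$$R(s)=\|[I-H(s)]\boldsymbol y\|_2^2,\qquad \Delta_n(s)=\|[I-H(s)]\boldsymbol\mu\|_2^2 .$$

The criterion of He and Chen is $\mathrm{EBIC}(s)=n\ln\{R(s)/n\}+\mathrm{pen}(s)$, where

$$\mathrm{pen}(s)=\nu(s)\ln n+2\gamma_{\rm M}\ln\binom{p}{\nu(s_{\rm M})}+2\gamma_{\rm I}\ln\binom{p(p-1)/2}{\nu(s_{\rm I})}. \tag{2}$$

Throughout, $\gamma_{\rm M}$ and $\gamma_{\rm I}$ are bounded, though they may depend on $n$, and the problem is high-dimensional in the sense that $\ln n=O(\ln p)$. This covers $p$ of order $\exp(n^\kappa)$, as in He and Chen, and also $p$ of any polynomial order. Their standing assumption $p_0=O(n^c)$ with $c<1-\kappa$ is not needed. Define the margins

$$\eta_{\rm M}=\gamma_{\rm M}-\Big(1-\frac{\ln n}{2\ln p}\Big),\qquad \eta_{\rm I}=\gamma_{\rm I}-\Big(1-\frac{\ln n}{4\ln p}\Big).$$

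**Theorem 1** (He and Chen 2016) *In model* (1), *let*

$$p_0\ln p=o(n),\qquad \ln p_0/\ln p\to0, \tag{3}$$

*and, for a constant $r>1$, let*

$$\min\Big\{\frac{\Delta_n(s)}{p_0\ln p}:\ s_0\not\subseteq s,\ \nu(s)\le rp_0\Big\}\to\infty. \tag{4}$$

*If the inequalities $\gamma_{\rm M}>1-\frac{\ln n}{2\ln p}$ and $\gamma_{\rm I}>1-\frac{\ln n}{4\ln p}$ hold in the limit, that is, $\liminf\eta_{\rm M}>0$ and $\liminf\eta_{\rm I}>0$, then*

$$P\Big(\min_{s\ne s_0,\ \nu(s)\le rp_0}\mathrm{EBIC}(s)>\mathrm{EBIC}(s_0)\Big)\to1. \tag{5}$$

Appendix A contains the proof. We close this section with remarks on the conditions.

The boundedness of $\gamma_{\rm M}$, $\gamma_{\rm I}$ and $\ln n/\ln p$ is used tacitly in Case 1 of the original proof, and it cannot be omitted. If $\gamma_{\rm M}$ and $\gamma_{\rm I}$ grow fast enough, the empty model is preferred to $s_0$. For $\ln n/\ln p$, take $p=\lfloor\ln n\rfloor$, $p_0=1$, $r=3/2$ and $\gamma_{\rm M}=\gamma_{\rm I}=1$. Let the true column be orthogonal to all the others, with $\|\boldsymbol\mu\|_2^2=\sqrt{\ln n}$. Then (3) and (4) hold. However, $n\ln\{R(\emptyset)/R(s_0)\}=O_p(\sqrt{\ln n})$ and $\mathrm{pen}(s_0)\ge\ln n$, so the empty model is again preferred.

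He and Chen write the two strict inequalities without mentioning a limit. The last step of their proof neglects terms of order $o(\ln p)$ per feature, which corresponds to the reading adopted above. Section 3 shows that the statement is false if the margins are only required to be positive for each $n$.

The proof gives more than is stated. It uses (4) only through the inequality

$$\Delta_n(s)\ge M\sigma^2\,\nu(s_0\setminus s)\ln p\qquad\text{for }\nu(s)\le rp_0,$$

with one sufficiently large constant $M$. Thus a signal of order $\ln p$ per omitted feature suffices. This is the scale of the separation condition of Shen et al. (2013). The proof also shows that the error probability is $O(p^{-\delta})$ for some $\delta>0$.

## 3 Selection consistency near the lower bounds of the parameters

When $p$ grows exponentially, both lower bounds tend to 1, and any admissible parameter not exceeding 1 has a margin that tends to zero. To cover such choices, put

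$$\rho_{\rm M}=p_0^{\gamma_{\rm M}}p^{-\eta_{\rm M}},\qquad \rho_{\rm I}=p_0^{\gamma_{\rm I}}p^{-2\eta_{\rm I}}.$$

**Theorem 2** *Assume* (3), *and let $r>1$ and $\gamma_{\rm M},\gamma_{\rm I}\ge0$.*

(i) *If* (4) *holds and $(\rho_{\rm M}+\rho_{\rm I})\sqrt{\ln p}\to0$, then* (5) *holds.*

(ii) *If $\rho_{\rm M}/\sqrt{\ln p}\to\infty$ and $rp_0\ge p_0+1$ for large $n$, then there are designs and coefficients satisfying* (4) *for which the probability in* (5) *tends to* 0.

The proof is in Appendix B. As an illustration, take $\gamma_{\rm M}=\gamma_{\rm I}=1$. Both margins are then positive for every $n>1$, and $\rho_{\rm M}=\rho_{\rm I}=p_0/\sqrt n$. Part (i) gives consistency when $p_0^2\ln p=o(n)$. Szulc (2014) obtained a condition of this kind for the related criterion mBIC2.

Now let $p=\lfloor\exp(n^{1/10})\rfloor$ and $p_0=\lfloor n^{3/4}\rfloor$. All the growth conditions of He and Chen hold, yet $\rho_{\rm M}/\sqrt{\ln p}\sim n^{1/5}$. By part (ii), consistency fails for suitable designs, so positivity of the margins is not enough.

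Together, the two parts show that the margin required of $\gamma_{\rm M}$ is $\gamma_{\rm M}\ln p_0/\ln p$, up to a term of order $\ln\ln p/\ln p$. We do not decide the cases covered by neither part. Those cases are also beyond the original argument. That argument needs the penalty for $j$ added main effects to exceed $2j\ln(jp\ln p)$ for every $j\le(r-1)p_0$, and similarly for interactions. This forces $\rho_{\rm M}+\rho_{\rm I}=O(1/\ln p)$, which falls under part (i).

## Appendix A: Proof of Theorem 1

Dividing $\boldsymbol y$ by $\sigma$ affects neither the differences of EBIC values nor the validity of (4), so we take $\sigma=1$. The only probabilistic estimate needed is the following.

**Lemma 1** *Let $s$ be any model and let $m=n-\operatorname{rank}H(s\cup s_0)$. For $a\ge1/2$ and $0<\delta\le1/3$,*

$$P\{aR(s)\le R(s_0)\}\le\delta^{-\nu(s\setminus s_0)/2}\;a^{-(1-\delta)m/2}\;e^{-\delta\Delta_n(s)/4}. \tag{6}$$

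*Proof* Write $Q=I-H(s)$. Then $R(s)=\|Q(\boldsymbol\mu+\boldsymbol\epsilon)\|_2^2$ and $R(s_0)=\|\boldsymbol\epsilon\|_2^2-\|H(s_0)\boldsymbol\epsilon\|_2^2$. By Markov's inequality and completion of the square, the probability in (6) is at most

$$E\,e^{(1-\delta)\{R(s_0)-aR(s)\}/2}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-q(\boldsymbol v)/2}\,d\boldsymbol v=(\det A)^{-1/2}e^{-\frac12\min q}.$$

Here

$$q(\boldsymbol v)=\delta\|\boldsymbol v\|_2^2+(1-\delta)\|H(s_0)\boldsymbol v\|_2^2+(1-\delta)a\|Q(\boldsymbol\mu+\boldsymbol v)\|_2^2,$$

and $A=\delta I+(1-\delta)H(s_0)+(1-\delta)aQ$ is the positive definite matrix of its quadratic part.

Since $(1-\delta)a\ge\delta$, we have

$$q(\boldsymbol v)\ge\delta\big(\|Q\boldsymbol v\|_2^2+\|Q\boldsymbol\mu+Q\boldsymbol v\|_2^2\big)\ge\tfrac12\delta\|Q\boldsymbol\mu\|_2^2=\tfrac12\delta\Delta_n(s).$$

Replacing $Q$ in $A$ by the smaller projection $I-H(s\cup s_0)$ cannot increase the determinant. The resulting matrix has the eigenvalues $1$, $\delta$ and $\delta+(1-\delta)a$ on the ranges of $H(s_0)$, $H(s\cup s_0)-H(s_0)$ and $I-H(s\cup s_0)$, respectively. The second range has dimension at most $\nu(s\setminus s_0)$, and the third has dimension $m$. The weighted arithmetic–geometric mean inequality gives $\delta+(1-\delta)a\ge a^{1-\delta}$. Hence $\det A\ge\delta^{\nu(s\setminus s_0)}a^{(1-\delta)m}$, and (6) follows. □

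*Proof of Theorem 1* Let $s\ne s_0$ with $\nu(s)\le rp_0$. All the estimates below hold for large $n$, uniformly in $s$. Put $K=(r+2)p_0$. For a feature $f$, let $(d_f,N_f,\gamma_f,\eta_f)$ be $(1,p,\gamma_{\rm M},\eta_{\rm M})$ if $f$ is a main effect, and $(2,p(p-1)/2,\gamma_{\rm I},\eta_{\rm I})$ if $f$ is an interaction.

By (2), adding $f$ to a model that has $k$ features of the same kind raises the penalty by $\ln n+2\gamma_f\ln\{(N_f-k)/(k+1)\}$. Build $s\cup s_0$ one feature at a time, once from $s_0$ and once from $s$. At each step $k+1\le K=p^{o(1)}$, so $(N_f-k)/(k+1)=p^{d_f}/b_f$ with $1\le b_f\le3K$. Therefore

$$D:=\mathrm{pen}(s)-\mathrm{pen}(s_0)=\sum_{f\in s\setminus s_0}g_f-\sum_{f\in s_0\setminus s}g_f,\qquad g_f=2d_f(1+\eta_f)\ln p-2\gamma_f\ln b_f. \tag{7}$$

Here $\ln b_f=o(\ln p)$, and $|g_f|\le C\ln p$ for a constant $C$. In particular, $|D|\le CK\ln p=o(n)$.

The event $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ is exactly the event $e^{D/n}R(s)\le R(s_0)$. Denote its probability by $\pi(s)$. For any $0<\delta\le1/3$, Lemma 1 with $a=e^{D/n}\ge1/2$ gives

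$$\pi(s)\le e^{-\delta\Delta_n(s)/4}\prod_{f\in s\setminus s_0}\delta^{-1/2}e^{-\lambda g_f/2}\prod_{f\in s_0\setminus s}e^{\lambda g_f/2}, \tag{8}$$

where $\lambda=(1-\delta)m/n$ lies between $1-\delta-K/n$ and $1$.

Take $\eta>0$ such that $\eta_{\rm M},\eta_{\rm I}\ge\eta$ for large $n$. Fix $\delta\in(0,1/3]$ with $(1-\delta)(1+\eta)>1+\delta$, and put $w_f=p^{-(1+\delta)d_f}$. By (7),

$$\lambda g_f/2\ge\{(1-\delta)(1+\eta)-o(1)\}\,d_f\ln p,$$

so each factor of the first product in (8) is at most $w_f$. Each factor of the second product is at most $p^C\le p^{C+3}w_f$. By (4),

$$e^{-\delta\Delta_n(s)/4}\le p^{-(C+3)\nu(s_0\setminus s)},$$

where both sides equal 1 if $s_0\subseteq s$. It follows that $\pi(s)\le\prod_{f\in s\triangle s_0}w_f$.

The symmetric difference $s\triangle s_0$ is non-empty and determines $s$. Hence

$$\sum_s\pi(s)\le\sum_{\emptyset\ne F\subseteq\mathcal S}\ \prod_{f\in F}w_f=\prod_{f\in\mathcal S}(1+w_f)-1\le\exp\Big(\sum_{f\in\mathcal S}w_f\Big)-1. \tag{9}$$

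Since $\sum_fw_f\le p^{-\delta}+p^{-2\delta}\to0$, the union bound gives (5). □

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. Formulas (7) and (8) were derived without using the condition on the margins.

*Proof of (i)* For $s\not\supseteq s_0$, take $\delta=1/3$ in (8). By (4),

$$\pi(s)\le 3^{K}p^{CK}e^{-\Delta_n(s)/12}\le p^{-3K}$$

for large $n$. There are at most $p^{2K}$ models of size at most $K$, so these probabilities sum to $o(1)$.

For $s\supsetneq s_0$, take $\delta=1/\ln p$. By (3), $1-\lambda\le\delta+K/n\le2/\ln p$, and so $(1-\lambda)g_f/2\le C$. Let $\rho_f$ be $\rho_{\rm M}$ or $\rho_{\rm I}$ according to the kind of $f$. By (7), there is a constant $C'$ such that

$$\delta^{-1/2}e^{-\lambda g_f/2}\le e^C\sqrt{\ln p}\;p^{-d_f(1+\eta_f)}(3K)^{\gamma_f}\le C'\rho_f\sqrt{\ln p}\;p^{-d_f}.$$

Use the last expression as $w_f$ in (9), summing now over $s\supsetneq s_0$. Then $\sum_fw_f\le C'(\rho_{\rm M}+\rho_{\rm I})\sqrt{\ln p}\to0$, which proves (5). □

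*Proof of (ii)* Let $s_0$ consist of the first $p_0$ main effects, with a common coefficient $\beta>0$. Draw the $x_{ij}$ independently from $N(0,1)$, independently of $\boldsymbol\epsilon$. Distinct monomials are linearly independent functions, so almost surely any $n$ or fewer design columns are linearly independent. For such a design, each $\Delta_n(s)$ in (4) is a positive multiple of $\beta^2$. Choose $\beta$ so large that all of them exceed $n$. Then (4) follows from (3).

For $p_0<j\le p$, put $T_j=n\ln\{R(s_0)/R(s_0\cup\{j\})\}$, which does not depend on $\beta$. Let $\boldsymbol x_j$ be the $j$th main-effect column. Then $e^{-T_j/n}$ is the squared sine of the angle between $[I-H(s_0)]\boldsymbol\epsilon$ and $[I-H(s_0)]\boldsymbol x_j$.

Condition on $\boldsymbol\epsilon$ and the true columns. The vectors $[I-H(s_0)]\boldsymbol x_j$ are then independent and standard normal in a space of dimension $m_0=n-\operatorname{rank}H(s_0)\sim n$. Hence the variables $e^{-T_j/n}$ are independent with the $\mathrm{Beta}(\frac{m_0-1}2,\frac12)$ distribution. The density of $T_j$ at $u>0$ is therefore

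$$\frac{e^{-(m_0-1)u/(2n)}\,(1-e^{-u/n})^{-1/2}}{n\,B(\frac{m_0-1}2,\frac12)}\ge c_1u^{-1/2}e^{-u/2}$$

for a constant $c_1>0$. The inequality holds because $1-e^{-u/n}\le u/n$ and $B(\frac{m_0-1}2,\frac12)\sim\sqrt{2\pi/n}$.

Adding the main effect $j$ to $s_0$ raises the penalty by at most $u_0=\ln n+2\gamma_{\rm M}\ln(p/p_0)$. We have $0<u_0=O(\ln p)$ and $e^{-u_0/2}=\rho_{\rm M}/p$. Integrating the density over $[u_0,u_0+1]$ gives

$$P(T_j\ge u_0)\ge\frac{c_2\,\rho_{\rm M}}{p\sqrt{\ln p}}$$

for a constant $c_2>0$. Since $p_0+1\le rp_0$, the event in (5) requires $T_j<u_0$ for every $j>p_0$. Its probability is thus at most

$$\exp\Big\{-c_2\,\frac{p-p_0}{p}\,\frac{\rho_{\rm M}}{\sqrt{\ln p}}\Big\}\to0 .$$

This probability is an average over designs. For each large $n$, some fixed design with the linear independence property above therefore satisfies the same bound. □
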